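\documentclass[aps,prr,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Swr}{\Sigma_{\mathrm{wr}}}
\newcommand{\Sst}{\Sigma_{\mathrm{st}}}

\begin{document}
\title{Minimum Energy Cost of Finite-Time Measurement\\
by Large Memories with a Finite Storage Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A measurement record must be written in finite time and must last until it is read. We determine the least work and the least entropy production needed to write a given mutual information in time $\tau$ so that it survives free relaxation for time $t$. The memory is an array of identical cells, which are overdamped Langevin systems or finite Markov jump systems with a mobility or activity budget. The cells are initially independent, can be controlled arbitrarily during writing, and do not interact during storage. The answer is a variational formula on a single cell. It is a lower bound for every array size and is attained asymptotically by large arrays. For Langevin cells that start in equilibrium, it gives the exact minimum work per nat. If the energy is convex, this work is at least $(\sqrt{t/\tau}+\sqrt{1+t/\tau})^2k_{\mathrm B}T$, whatever the size and mobility of the cells. The constant cannot be improved, and we find the best constant for every lower bound on the curvature of the energy. For initially thermal harmonic traps, the formula reduces to a minimization over three numbers.
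\end{abstract}
\maketitle

\section{Introduction}

The second law assigns a price to measurement. A memory that starts in equilibrium at inverse temperature $\beta$ needs work $W\ge I/\beta$ to acquire mutual information $I$ \cite{SU,PHS}. Real memories face two demands that this bound ignores. The record must be written in a finite time $\tau$, and it must withstand thermal noise for a time $t$ before it is used. These demands compete, because a record that is cheap to write quickly tends to be fragile.

Optimal transport theory gives the least dissipation needed to pass between two prescribed distributions in finite time \cite{BB,Aurell,Dechant,VS}. It has been applied to measurement and feedback with prescribed endpoints \cite{NI,KFS,KTFS}, and to erasure with an optimized final state \cite{PEB}. Nagase and Sagawa \cite{NS} observed that the cost of \emph{information} requires a further minimization over all final states that carry the given $I$. They solved this problem for a discrete memory that starts in a definite state and can reach each record in one jump, and they left the Langevin case open. Related problems for a binary memory are treated in Refs.~\cite{Mulder,Wu}. On the storage side, Tanabe \cite{Tanabe} found the least dissipation of actively repairing noisy bits, with the cost of writing excluded.

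The Langevin problem cannot be separated from storage. At $t=0$ its finite-time cost vanishes, because any amount of information can be written into arbitrarily fine spatial structure (Sec.~\ref{sec:transport}). It is diffusion during storage that makes such structure useless. We therefore ask for the least cost of information that is written in time $\tau$ and is still present a time $t$ later.

In this paper we answer this question for arrays of $n$ identical cells. The cells are initially independent, are controlled arbitrarily during writing, and relax independently during storage. They may be overdamped Langevin systems in a smooth confining potential, or jump systems on any finite connected graph with a mobility or activity budget. Our main theorem gives the minimum cost as a variational formula on one cell. The formula is a lower bound for every $n$ and is attained as $n\to\infty$.

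For Langevin cells that start in equilibrium, we then obtain the exact minimum work per nat, together with an explicit speed limit. When the energy is convex, the speed limit reads
\begin{equation}
\beta W\ \ge\ \Bigl(\sqrt{t/\tau}+\sqrt{1+t/\tau}\Bigr)^2 I .
\label{eq:headline}
\end{equation}
No length or mobility enters. A record that must last as long as it took to write costs at least $3+2\sqrt2\approx5.83$ times the quasi-static price. We give the corresponding constant for every lower bound on the curvature, including the negative bounds that allow double wells, and we prove that each constant is the best possible.

Several ingredients come from earlier work. Using the initial state of a memory to make writing cheaper is the idea behind Gel'fand--Pinsker coding \cite{GP}, writing on dirty paper \cite{Costa}, and write-efficient memories \cite{AZ}. Our optimal protocol is a code of this kind. The usual converse for such codes does not control the free energy of the written state, which is part of the thermodynamic cost. The new step that does so is Lemma~\ref{lem:cross}, a convexity property of relative entropy for an arbitrary additive transport cost. Its closest relatives are displacement convexity results on the hypercube and other graphs \cite{OV,GRST,Samson}. The Langevin speed limit combines a log-Harnack argument \cite{Wang,BGL} with displacement convexity \cite{McCann}, and its sharpness rests on the main theorem.

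Section~\ref{sec:setup} defines the model and recalls the transport speed limit. Section~\ref{sec:main} states the main theorem, describes the optimal protocol, and gives the consequences for Langevin memories. Section~\ref{sec:ex} treats harmonic traps and quantum dots, and Sec.~\ref{sec:disc} discusses the scope of the results. The proofs are in the Appendices.

\section{Setup}\label{sec:setup}

\subsection{Stochastic thermodynamics of writing and storage}

The measured system $X$ takes finitely many values and does not change during the process. The memory $Y$ consists of $n$ identical cells in contact with a heat bath. A cell has state space $\mathcal Y$, energy $E$, and equilibrium law $q\propto e^{-\beta E}$. It is of one of two types, each with a cost $c(a,b)$ for moving from $a$ to $b$.
\begin{itemize}
\item[(J)] The cell jumps along the edges of a finite connected graph $\mathcal Y$, and $c$ is the graph distance.
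\item[(L)] The cell follows overdamped Langevin dynamics on $\mathcal Y=\mathbb R^d$, and $c(a,b)=|a-b|^2$. The energy is smooth and $q$ has finite second moment. The unit of length is chosen so that the diffusion constant is $1$.
\end{itemize}
For a law $\nu$ on one cell or on $n$ cells, $F(\nu)$ denotes its relative entropy with respect to $q$ or $q^{\otimes n}$. This is $\beta$ times the nonequilibrium free energy above its equilibrium value. Initially the cells are independent of $X$ and of each other. Each has law $\mu$ with $F(\mu)<\infty$, and with finite second moment in case (L). A thermalized memory has $\mu=q$, while an initialized discrete memory has a point mass.

During \emph{writing}, which lasts for time $\tau>0$, the forces or transition rates are controlled subject to local detailed balance. They may depend on time, on $X$, and on the states of all cells. In case (J), one cell jumps at a time. We write $\nu_x$ for the law of the memory at the end of writing, given $X=x$.

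The control is then removed, and \emph{storage} lasts for time $t\ge0$. Each cell relaxes independently under the energy $E$, with a transition kernel $P$ that satisfies $qP=q$. We use the same letter $P$ for the kernel of $n$ cells. Let $\bm Z$ be the final state of the memory and $p^{Z}$ its law. The information gain is $I=I(X:\bm Z)$.

We consider protocols of finite work. If $\Swr$ and $\Sst$ are the entropy productions of the two stages, then
\begin{equation}
\beta W=\Swr+\E F(\nu_X)-nF(\mu),\qquad
\Sst=\E\bigl[F(\nu_X)-F(\nu_XP)\bigr].
\label{eq:work}
\end{equation}
The free energy of the memory changes by $\beta\Delta F^Y=F(p^Z)-nF(\mu)$. Since
\begin{equation}
\E F(\nu_XP)=I+F(p^Z),
\label{eq:golden}
\end{equation}
the entropy production of the memory, which is the cost used in Ref.~\cite{NS}, is
\begin{equation}
\Sigma^Y:=\beta(W-\Delta F^Y)=I+\Swr+\Sst .
\label{eq:SigmaY}
\end{equation}
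We minimize both $\Sigma^Y$ and $W$.

\subsection{Transport cost and speed limit}\label{sec:transport}

For configurations of $n$ cells, put $c(\bm a,\bm b)=\sum_ic(a_i,b_i)$. Let $\T(\mu',\nu)$ be the minimum of $\E\,c$ over all couplings of $\mu'$ and $\nu$. It is the Wasserstein-1 distance in case (J) and the squared Wasserstein-2 distance in case (L).

We take one result from stochastic thermodynamics \cite{BB,Aurell,Dechant,VS}. Over all protocols that produce given laws $\nu_x$,
\begin{equation}
\inf\Swr=n\,\Phi\!\left(\frac{\E\,\T(\mu^{\otimes n},\nu_X)}{n}\right),
\qquad
\Phi(k)=
\begin{cases}
k/\tau & \text{(L)},\\
k^2/(\bar m\tau) & \text{(J), mobility budget},\\
2k\tanh^{-1}[k/(\bar a\tau)] & \text{(J), activity budget}.
\end{cases}
\label{eq:speed}
\end{equation}
The budgets require the time-averaged mobility or activity during writing, as defined in Refs.~\cite{VS,NS}, to be at most $n\bar m$ or $n\bar a$. In the last line, $\Phi(k)=\infty$ for $k\ge\bar a\tau$. In case (L), a protocol is identified as usual with the densities and mean local velocities that it generates, and Eq.~\eqref{eq:speed} is the Benamou--Brenier formula.

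We can now see why storage matters in case (L). Take one cell with $\mu=q$ and $t=0$. Divide $\mathbb R^d$ into cubes of diameter $\delta$, and divide each cube into pieces whose $q$-masses are proportional to the probabilities of the values $x$. Let $\nu_x$ be $q$ conditioned on the pieces labeled $x$. Then $I$ equals the full entropy of $X$, while $\T(q,\nu_x)\le\delta^2$. Hence $\beta W$ can be brought arbitrarily close to $I$ for every $\tau$.

\section{Fundamental cost of a lasting record}\label{sec:main}

\subsection{Main theorem}

A \emph{scheme} is a triple of random variables $(U,A,B)$. Here $A$ and $B$ are states of one cell, $A$ has law $\mu$, and $U$ takes values in any standard Borel space. We write $\mu_u$ and $\nu_u$ for the laws of $A$ and $B$ given $U=u$. We require $I(U:A)$, $\E F(\nu_U)$ and $\E\,c(A,B)$ to be finite.

One may think of $A$ and $B$ as the states before and after writing, and of $U$ as an instruction that is allowed to be correlated with $A$. Let $Z$ be obtained from $B$ through $P$, and define
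\begin{equation}
g=I(U:Z)-I(U:A),\quad
k=\E\,c(A,B),\quad
\ell=\E\bigl[F(\nu_U)-F(\nu_UP)\bigr],\quad
z=F(\text{law of }Z).
\label{eq:scheme}
\end{equation}
These are the net information gain, the transport cost, the dissipation during storage, and the remaining free energy. Set
\begin{equation}
\sigma(R)=\lim_{\varepsilon\downarrow0}\ \inf_{g\ge R-\varepsilon}\bigl[\Phi(k)+\ell\bigr],
\qquad
w(R)=\lim_{\varepsilon\downarrow0}\ \inf_{g\ge R-\varepsilon}\bigl[\Phi(k)+\ell+z\bigr],
\label{eq:formula}
\end{equation}
where the infima run over schemes and $\inf\emptyset=\infty$. Mixing schemes shows that the infima are convex in $R$. The limit in $\varepsilon$ therefore matters only at the largest feasible $R$.

\begin{thm}\label{thm:main}
Consider cells of type (J) or (L) as in Sec.~\ref{sec:setup}.

(i) For every $n$, every $X$, and every protocol,
\begin{equation}
\Sigma^Y\ge I+n\,\sigma(I/n),\qquad
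\beta W\ge I+n\,w(I/n)-nF(\mu).
\label{eq:main}
\end{equation}

(ii) Let $R>0$. For each $n$, let $X$ be a string of independent copies of a fixed finite-valued variable, with total entropy at least $nR$. If $\sigma(R)<\infty$, there are protocols with $I/n\to R$ and $\Sigma^Y/n\to R+\sigma(R)$ as $n\to\infty$. If $w(R)<\infty$, there are protocols with $I/n\to R$ and $\beta W/n\to R+w(R)-F(\mu)$.
\end{thm}

The proof is given in Appendix~\ref{app:main}. The minimization over all many-body protocols and all correlated final states thus reduces to a problem on one cell. The theorem covers every graph, potential, initial law and storage time allowed by the setup.

\subsection{The protocol that attains the bound}

Fix a scheme and a rate $R<g$. To each value $x$, assign about $e^{n[I(U:Z)-R]}$ words $(u_1,\dots,u_n)$, with letters drawn independently from the law of $U$. Let $\nu_x$ be the uniform mixture of the laws $\nu_{u_1}\otimes\cdots\otimes\nu_{u_n}$ over the words assigned to $x$. The protocol carries $\mu^{\otimes n}$ to $\nu_x$ by optimal transport.

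The number of words is chosen to meet two conditions. There are more than $e^{nI(U:A)}$ words for each $x$, so a typical initial configuration already resembles one of them. The protocol then only has to amplify a fluctuation that is present. On the other hand, the total number of words is kept just below $e^{nI(U:Z)}$, so the word can still be identified after storage.

No auxiliary memory is needed to select the word. The control is a prescribed function of time, $x$, and the current configuration. The randomness of the selected word remains in the memory and lowers its free energy.

\subsection{Speed limit for Langevin memories}

Consider cells of type (L) whose energy satisfies $\beta\nabla^2E\succeq\kappa$ everywhere, for a real number $\kappa$. In our units $\kappa$ is a rate. It is the relaxation rate for a harmonic trap, and minus the instability rate at the barrier top for the usual double well. For $t>0$, define
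\begin{equation}
C_\kappa=e^{\kappa t+\omega},\qquad
\cosh\omega=\cosh\kappa t+\frac{2\sinh\kappa t}{\kappa\tau},\qquad \omega>0,
\label{eq:C}
\end{equation}
with $\cosh\omega=1+2t/\tau$ at $\kappa=0$. Since $\omega>|\kappa|t$, we have $C_\kappa>1$.

\begin{thm}\label{thm:speed}
For cells of type (L) with $\beta\nabla^2E\succeq\kappa$ and $t>0$, every protocol satisfies
\begin{equation}
\beta W\ge C_\kappa\,\bigl(I+\beta\Delta F^Y\bigr).
\label{eq:speedL}
\end{equation}
In particular, $\beta W\ge C_\kappa I$ if $\mu=q$.
\end{thm}

Finite writing and storage times thus \emph{multiply} the bound $\beta W\ge I+\beta\Delta F^Y$ of Ref.~\cite{SU} by an explicit factor. The proof, in Appendix~\ref{app:L}, uses only the curvature bound on the total energy. It therefore applies also to interacting cells.

For $\kappa=0$ we obtain Eq.~\eqref{eq:headline}. For slow writing $C_0\simeq1+2\sqrt{t/\tau}$, so the excess cost decays as $\tau^{-1/2}$ rather than $\tau^{-1}$. For $\kappa<0$, the factor tends to $1+2/(|\kappa|\tau)$ as $t\to\infty$. The penalty for a long-lived record is then set by the sharpness of the barriers.

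\subsection{Minimum work per nat}

For cells of type (L) with $\mu=q$, let $C^*$ be the infimum of $\beta W/I$ over all $n$, all $X$, and all protocols with $I>0$. Theorem~\ref{thm:main} determines this number.

\begin{thm}\label{thm:price}
Consider cells of type (L) with $\mu=q$ and $t>0$.

(i) We have
\begin{equation}
C^*=\inf_{\mu',\nu}\ \frac{F(\nu)-F(\mu')+\T(\mu',\nu)/\tau}{F(\nu P)-F(\mu')} .
\label{eq:price}
\end{equation}
Here $\mu'$ and $\nu$ range over laws on one cell with finite $F$ and finite second moment, such that the denominator is positive. The infimum of $\Sigma^Y/I$ is also $C^*$.

(ii) If $\beta\nabla^2E\succeq\kappa$ and the free dynamics of a cell has spectral gap $\kappa_1>0$, then
\begin{equation}
C_\kappa\le C^*\le C_{\kappa_1}.
\label{eq:sandwich}
\end{equation}

(iii) For every real $\kappa$, the infimum of $C^*$ over all cells with $\beta\nabla^2E\succeq\kappa$ equals $C_\kappa$.
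\end{thm}

The numerator of Eq.~\eqref{eq:price} is the least work needed to drive one cell from $\mu'$ to $\nu$. The denominator is the gain in free energy that survives storage. The price of information therefore equals the best price of surviving free energy in one cell \emph{whose initial state may be chosen freely}. The coding protocol realizes this choice by selecting fluctuations of the equilibrium array.

Equation~\eqref{eq:price} is a formula for capacity per unit cost in the sense of Refs.~\cite{Verdu,LV}. Without the transport term, it is the inverse of the strong data processing constant of $(q,P)$ \cite{AGKN}.

Part (iii) shows that Theorem~\ref{thm:speed} is sharp. Part (ii) shows that Eq.~\eqref{eq:headline} also describes every fast memory that meets its hypotheses. Indeed, as $\tau,t\to0$ at fixed ratio, both ends of Eq.~\eqref{eq:sandwich} tend to $C_0$, whatever the shape of the potential.

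\section{Examples}\label{sec:ex}

\subsection{Particles in harmonic traps}

Let $d=1$, $\beta E(y)=\kappa y^2/2$ with $\kappa>0$, $\mu=q$, and $t>0$. The spectral gap is $\kappa$, so Theorem~\ref{thm:price} gives $C^*=C_\kappa$ exactly.

The cost at finite information density can also be found. Measure positions in units of the thermal width, so that $q$ is standard normal and $\Phi(k)=k/(\kappa\tau)$. Put $\rho=e^{-\kappa t}$ and $s^2=1-\rho^2$. Then $Z=\rho B+sN$, where $N$ is an independent standard normal variable. For independent standard normal $U$ and $G$, consider the schemes
\begin{equation}
A=U\sin\varphi+G\cos\varphi,\qquad
B=r\,(U\sin\psi+G\cos\psi),\qquad r>0,\quad \varphi,\psi\in[0,\pi/2).
\label{eq:gauss}
\end{equation}

\begin{prop}\label{prop:gauss}
For these cells and $R>0$, the infima in Eq.~\eqref{eq:formula} may be restricted to the schemes \eqref{eq:gauss}.
\end{prop}

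The proof is in Appendix~\ref{app:gauss}. For these schemes,
\begin{equation}
\begin{gathered}
I(U:Z)=\frac12\ln\frac{\rho^2r^2+s^2}{\rho^2r^2\cos^2\psi+s^2},\qquad
g=I(U:Z)+\ln\cos\varphi,\\
k=1+r^2-2r\cos(\varphi-\psi),\qquad
\ell+z=\frac{r^2-1}{2}-\ln(r\cos\psi)-I(U:Z).
\end{gathered}
\end{equation}
The minimum work at every density is therefore a minimization over $(r,\varphi,\psi)$. Although the schemes are Gaussian, the written states $\nu_x$ are mixtures of many Gaussians.

For comparison, suppose that the measurement only displaces the equilibrium law by a vector $\bm m_x$. Then $\beta W\ge[1/2+1/(\kappa\tau)]\,\E|\bm m_X|^2$, while Eq.~\eqref{eq:golden} gives $I\le\rho^2\E|\bm m_X|^2/2$. Such a protocol pays at least $e^{2\kappa t}[1+2/(\kappa\tau)]$ per nat. For $\kappa\tau=\kappa t=0.1$ this is $25.6$, whereas $C^*\approx6.46$. As $\tau=t\to0$ the price of displacement diverges, while $C^*\to3+2\sqrt2$.

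\subsection{Quantum dots}

Let each cell be a dot whose empty and occupied states have equal energy. Take $\mu=q$, and let the state flip with probability $p$ during storage. A scheme is described by the random occupation probabilities $a=\mu_U(1)$ and $b=\nu_U(1)$, and the best coupling has $k=\E|a-b|$.

Mixing a scheme with its particle--hole image makes $z=0$, preserves $k$ and $\ell$, and does not decrease $g$. Let $h_2$ be the binary entropy and $b'=b(1-p)+(1-b)p$. Then $\sigma=w$, and both are obtained by minimizing
\begin{equation}
\Phi\bigl(\E|a-b|\bigr)+\E\bigl[h_2(b')-h_2(b)\bigr]
\quad\text{subject to}\quad
\E\bigl[h_2(a)-h_2(b')\bigr]\ge R
\end{equation}
over laws of $(a,b)$ on $[0,1]^2$, with the limit convention of Eq.~\eqref{eq:formula}.

\section{Discussion}\label{sec:disc}

We have determined the minimum cost of writing information in finite time into a large array of independently relaxing cells, when the record must survive a given storage time. The same formula covers jump and Langevin dynamics. For initially thermal Langevin cells, it gives the exact work per nat and shows that the speed limit \eqref{eq:speedL} is sharp.

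The lower bounds hold at every size and for every control. Attaining them uses large arrays and many-body control of unrestricted complexity, and the cost of building that control is not counted. We have not determined the optimum at a fixed finite size or under local control. It would be particularly interesting to know how much of the gain over simple displacement survives when each cell interacts with only a few others.

\appendix

\section{Proof of the main theorem}\label{app:main}

Bold letters denote configurations of $n$ cells. For $S\subset\{1,\dots,n\}$, $\bm A_S$ denotes the coordinates in $S$.

Assign the reference law $\mu$ to each $A_i$, and the reference law $q$ to each $B_i$ and $Z_i$. For a collection $V$ of variables, let $\Delta(V)$ be the relative entropy of its law with respect to the product of the reference laws. Let $\Delta(V|V')$ be the mean relative entropy of the conditional law of $V$ given $V'$. The chain rule reads $\Delta(V,V')=\Delta(V')+\Delta(V|V')$. By convexity, $\Delta(V|V')$ cannot decrease when variables are added to the condition.

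\subsection{Mixing the coordinates of a coupling}

\begin{lem}\label{lem:cross}
Let $\nu$ be a law on $\mathcal Y^n$ with $F(\nu)$ and $\T(\mu^{\otimes n},\nu)$ finite, and let $\varepsilon>0$. There is a coupling $(\bm A,\bm B)$ of $\mu^{\otimes n}$ and $\nu$ with $\E\,c(\bm A,\bm B)\le\T(\mu^{\otimes n},\nu)+\varepsilon$ and $\Delta(\bm A,\bm B)<\infty$ that has the following property. For every $\lambda\in[0,1]$, if $S$ contains each index independently with probability $\lambda$, then
\begin{equation}
\E_S\,\Delta(\bm B_S,\bm A_{S^c})\le\lambda F(\nu).
\label{eq:cross}
\end{equation}
\end{lem}

\begin{proof}
The couplings with cost at most $\T(\mu^{\otimes n},\nu)+\varepsilon$ form a weakly compact set. On this set $\Delta(\bm A,\bm B)=I(\bm A:\bm B)+F(\nu)$ is lower semicontinuous. We first check that it is somewhere finite, which is clear in case (J).

In case (L), start from an optimal coupling. Choose a finite-valued function $\hat{\bm A}$ of $\bm A$ with $\|\bm A-\hat{\bm A}\|_{L^2}\le\delta$, and draw $\bm A'$ afresh from the law of $\bm A$ given $\hat{\bm A}$. Then $\bm A'$ has law $\mu^{\otimes n}$ and $\|\bm A'-\bm A\|_{L^2}\le2\delta$. Also $I(\bm A':\bm B)$ is at most the entropy of $\hat{\bm A}$. For small $\delta$, the coupling $(\bm A',\bm B)$ lies in the set.

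We may thus choose $(\bm A,\bm B)$ to minimize $\Delta(\bm A,\bm B)$ on the set, and the minimum is finite. Fix $S$ and put $M=(\bm B_S,\bm A_{S^c})$. Define a second joint law by keeping the law of $M$, and drawing $\bm A_S$ and $\bm B_{S^c}$ \emph{independently} from their conditional laws given $M$.

This preserves the laws of $(\bm A,\bm B_S)$ and $(\bm A_{S^c},\bm B)$. Each pair $(A_i,B_i)$ belongs to one of these two collections, so the second law is a coupling with the same cost. By the chain rule, its relative entropy is $\Delta(\bm A,\bm B_S)+\Delta(\bm A_{S^c},\bm B)-\Delta(M)$. Minimality gives
\begin{equation}
\Delta(M)\le\Delta(\bm A,\bm B_S)+\Delta(\bm A_{S^c},\bm B)-\Delta(\bm A,\bm B).
\label{eq:min}
\end{equation}

We average the first two terms as in the proof of Shearer's inequality. Since $\Delta(\bm A)=0$, the chain rule and monotonicity in the condition give
\[
\Delta(\bm A,\bm B_S)\le\sum_{i\in S}\Delta(B_i|\bm A,\bm B_{<i}),\qquad
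\Delta(\bm A_{S^c},\bm B)\le F(\nu)+\sum_{i\notin S}\Delta(A_i|\bm B,\bm A_{<i}).
\]
The averages of the right-hand sides over $S$ are $\lambda\Delta(\bm A,\bm B)$ and $\lambda F(\nu)+(1-\lambda)\Delta(\bm A,\bm B)$. Substituting them in Eq.~\eqref{eq:min} proves Eq.~\eqref{eq:cross}.
\end{proof}

\subsection{Reduction to one cell}

Fix a protocol and $\varepsilon>0$, and write
\[
nf=\E F(\nu_X),\qquad nf'=\E F(\nu_XP),\qquad nk_0=\E\,\T(\mu^{\otimes n},\nu_X).
\]
Given $X=x$, draw $(\bm A,\bm B)$ from the coupling that Lemma~\ref{lem:cross} provides for $\nu_x$. Obtain $\bm Z$ from $\bm B$ through $P$. The pair $(X,\bm Z)$ then has its physical law.

Let $Q$ be an independent uniform index in $\{1,\dots,n\}$, and let $\Pi$ be the law of $(A_Q,B_Q)$. All schemes in which $(A,B)$ has law $\Pi$ share the same $k$ and $z$, and
\begin{equation}
k\le k_0+\varepsilon,\qquad z\le F(p^Z)/n .
\label{eq:kz}
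\end{equation}
The second inequality follows from superadditivity and convexity of $F$.

\begin{lem}\label{lem:single}
For every $\lambda\in[0,1]$ there is a scheme in which $(A,B)$ has law $\Pi$ and
\begin{equation}
(1-\lambda)g-\lambda\ell\ \ge\ (1-\lambda)(f'-z)-\lambda(f-f').
\label{eq:single}
\end{equation}
\end{lem}

\begin{proof}
Let $J_1,\dots,J_n$ be Bernoulli variables of mean $\lambda$, independent of each other and of everything else. Put $V_i=(1,B_i)$ if $J_i=1$, and $V_i=(0,A_i)$ otherwise. Give $V_i$ the reference law $\lambda\,\delta_1\otimes q+(1-\lambda)\,\delta_0\otimes\mu$.

We use the telescoping argument of Csisz\'ar and K\"orner \cite{CK}. Define
\[
G_i=\Delta(V_1,\dots,V_i,Z_{i+1},\dots,Z_n\,|\,X),\qquad
U_i=(X,\bm V_{<i},\bm Z_{>i}).
\]
By data processing, $G_i$ and $\Delta(A_i,B_i|U_i)$ are at most $\Delta(\bm A,\bm B|X)<\infty$. We have $G_0=nf'$, and Lemma~\ref{lem:cross} gives $G_n\le\lambda nf$.

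The chain rule gives $G_{i-1}-G_i=\Delta(Z_i|U_i)-\Delta(V_i|U_i)$. Since $J_i$ is independent of $(U_i,A_i,B_i)$ and $A_i$ has law $\mu$,
\[
\Delta(V_i|U_i)=\lambda\Delta(B_i|U_i)+(1-\lambda)I(U_i:A_i).
\]
Moreover, the law of $Z_i$ given $(U_i,A_i,B_i)$ is $P(B_i,\cdot)$.

Take the scheme $U=(Q,U_Q)$, $A=A_Q$, $B=B_Q$. Summing over $i$ and dividing by $n$ yields
\[
f'-\lambda f\le\E F(\nu_UP)-\lambda\,\E F(\nu_U)-(1-\lambda)I(U:A)
=(1-\lambda)(g+z)-\lambda\ell,
\]
where we used $\E F(\nu_UP)=I(U:Z)+z$. This is Eq.~\eqref{eq:single}.
\end{proof}

\subsection{The lower bounds}

Let $\mathcal K$ be the set of points $(g',\ell')$ such that $g'\le g$ and $\ell'\ge\ell$ for some scheme in which $(A,B)$ has law $\Pi$. Two such schemes can be mixed, with the label of the chosen scheme appended to $U$. The laws of $A$ and $Z$ are fixed, so both $g$ and $\ell$ are averaged. Hence $\mathcal K$ is convex.

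Suppose that $(f'-z,f-f')$ were outside the closure of $\mathcal K$. It could then be strictly separated from $\mathcal K$ by a linear functional. Since $\mathcal K$ is stable under decreasing $g'$ and increasing $\ell'$, this functional can be taken to be $(1-\lambda)g'-\lambda\ell'$ with $\lambda\in[0,1]$. That contradicts Lemma~\ref{lem:single}.

There is therefore a scheme that satisfies Eq.~\eqref{eq:kz} and
\[
g\ge f'-z-\varepsilon\ge I/n-\varepsilon,\qquad
\ell\le f-f'+\varepsilon=\Sst/n+\varepsilon .
\]
The bound on $g$ uses Eq.~\eqref{eq:golden}. Letting $\varepsilon\downarrow0$ and using Eq.~\eqref{eq:speed}, we obtain
\[
n\sigma(I/n)\le\Swr+\Sst,\qquad nw(I/n)\le\Swr+\Sst+F(p^Z).
\]
Together with Eq.~\eqref{eq:SigmaY}, this proves part (i) of Theorem~\ref{thm:main}.

\subsection{Attaining the bounds}

We use two standard facts, valid on general alphabets, about words drawn independently from the $n$-fold product of the law of $U$ \cite{PW,Cuff}. Fix $\delta>0$.
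\begin{itemize}
\item \emph{Decoding.} If there are at most $e^{n[I(U:Z)-\delta]}$ words, each can be recovered from the output of the memoryless channel $U\to Z$. The error probability, averaged over the words drawn, tends to zero.
\item \emph{Covering.} If there are at least $e^{n[I(U:A)+\delta]}$ words, the uniform mixture of the laws $\bigotimes_i\mu_{u_i}$ over the words approaches $\mu^{\otimes n}$ in expected total variation.
\end{itemize}

Let $0<\varepsilon<R/2$, and take a scheme with $g\ge R-\varepsilon$ and $\Phi(k)<\infty$. Put
\[
R'=R-2\varepsilon,\qquad r=I(U:Z)-R'-\varepsilon/2\ \ge\ I(U:A)+\varepsilon/2 .
\]
Keep only an initial segment of $X$ with entropy $nR'+O(1)$, and call it $X$ again. This does not change $I$, since the protocol will depend only on that segment.

Draw words $\bm u(x,j)$ for $j=1,\dots,\lceil e^{nr}\rceil$, and let $J$ be an independent uniform index. Given $(X,J)$, draw the pairs $(\tilde A_i,B_i)$ independently from the law of $(A,B)$ given $U=u_i(X,J)$. For a fixed list of words, define $\nu_x$ as the law of $\bm B$ given $X=x$.

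The estimates below hold in probability over the list of words. For each $n$, we can thus fix one list for which they hold together. By the law of large numbers in $L^1$, the average of $n^{-1}\sum_i\eta(u_i(X,J))$ over $(X,J)$ converges to $\E\,\eta(U)$ for each integrable function $\eta$.

\emph{Information.} With probability tending to one, $X$ lies in a typical set of size at most $e^{n(R'+\varepsilon/4)}$. The decoding property and Fano's inequality then show that the entropy of $(X,J)$ given $\bm Z$ is $o(n)$. Hence
\[
I=nR'+o(n),\qquad I(X,J:\bm Z)=n[I(U:Z)-\varepsilon/2]+o(n).
\]

\emph{Free energy.} Let $\nu_{x,j}=\bigotimes_i\nu_{u_i(x,j)}$. Data processing gives $I(J:\bm B|X)\ge I(J:\bm Z|X)$, and so
\[
\Sst\le\E\bigl[F(\nu_{X,J})-F(\nu_{X,J}P)\bigr]=n\ell+o(n).
\]
We also have
\[
F(p^Z)=\E F(\nu_{X,J}P)-I(X,J:\bm Z)=n(z+\varepsilon/2)+o(n).
\]

\emph{Transport.} Given $X$ and the list, couple a variable $\bm A$ of law $\mu^{\otimes n}$ maximally to $\tilde{\bm A}$. By the covering property, $\Pr(\bm A\ne\tilde{\bm A})\to0$. After averaging over lists, both variables have law $\mu^{\otimes n}$.

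The variables $c(\bm A,\tilde{\bm A})/n$ are therefore uniformly integrable. They are bounded in case (J), and at most $2(|\bm A|^2+|\tilde{\bm A}|^2)/n$ in case (L). Thus $\E\,c(\bm A,\tilde{\bm A})=o(n)$, while $\E\,c(\tilde{\bm A},\bm B)=nk+o(n)$. The triangle inequality, for $c$ in case (J) and for the $L^2$ norm in case (L), gives
\[
\E\,\T(\mu^{\otimes n},\nu_X)\le nk+o(n).
\]

By Eq.~\eqref{eq:speed}, some protocol produces these laws with $\Swr\le n\Phi(k)+o(n)$. For this protocol,
\[
\frac{\Sigma^Y}{n}\le R'+\Phi(k)+\ell+o(1),\qquad
\frac{\beta W}{n}+F(\mu)\le R'+\Phi(k)+\ell+z+\frac\varepsilon2+o(1).
\]
Choose nearly optimal schemes and let $\varepsilon\downarrow0$ slowly with $n$. This gives the upper limits claimed in part (ii). The matching lower limits follow from part (i), since $\sigma$ and $w$ are nondecreasing and left-continuous. \qed

\section{Proofs for Langevin memories}\label{app:L}

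Write $C=C_\kappa$ and $\rho=e^{-\kappa t}$. Since $\rho C=e^\omega$, Eq.~\eqref{eq:C} gives
\begin{equation}
\frac{\kappa}{2(1-\rho^2)}\,(C-1)(\rho^2C-1)=\frac C\tau,
\label{eq:quad}
\end{equation}
where the prefactor is read as $1/(4t)$ at $\kappa=0$. Since $\omega>|\kappa|t$, both $C$ and $\rho^2C$ exceed $1$.

\subsection{Proof of Theorem~\ref{thm:speed}}

The total energy on $\mathbb R^{nd}$ satisfies the same curvature bound as the energy of one cell. We use two known consequences of this bound.

The first is the log-Harnack inequality \cite{Wang}, in the form of Eq.~(7) of Ref.~\cite{BGL}. For bounded measurable $\phi$,
\begin{equation}
P\phi(b)\le\ln(Pe^\phi)(a)+\gamma|a-b|^2,\qquad
\gamma=\frac{\kappa\rho^2}{2(1-\rho^2)} .
\label{eq:harnack}
\end{equation}

The second is displacement convexity \cite{McCann,Villani}. Let $(A,B)$ be an optimal coupling of $\mu'$ and $\nu$, with cost $\T$. For $\eta\in[0,1]$, the law $\zeta$ of $(1-\eta)A+\eta B$ satisfies
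\begin{equation}
F(\zeta)\le(1-\eta)F(\mu')+\eta F(\nu)-\frac\kappa2\eta(1-\eta)\T .
\label{eq:convex}
\end{equation}

We follow the derivation of Eq.~(12) of Ref.~\cite{BGL}. Normalize $\phi$ so that $e^\phi$, and hence $Pe^\phi$, has equilibrium mean $1$. Apply Eq.~\eqref{eq:harnack} with $b=B$ and $a=(1-\eta)A+\eta B$. The Gibbs variational principle then gives
\[
\int\phi\,d(\nu P)\le\int\ln(Pe^\phi)\,d\zeta+\gamma(1-\eta)^2\T
\le F(\zeta)+\gamma(1-\eta)^2\T .
\]
The supremum of the left-hand side over $\phi$ is $F(\nu P)$.

Choose $\eta=1/C$. Equation~\eqref{eq:quad} says precisely that $\gamma(1-\eta)^2-\kappa\eta(1-\eta)/2=\eta/\tau$. Using Eq.~\eqref{eq:convex}, we find
\[
C\bigl[F(\nu P)-F(\mu')\bigr]\le F(\nu)-F(\mu')+\T(\mu',\nu)/\tau .
\]
Take $\mu'=\mu^{\otimes n}$ and $\nu=\nu_x$, and average over $x$. Equations~\eqref{eq:work}, \eqref{eq:golden} and \eqref{eq:speed} give Eq.~\eqref{eq:speedL}. If $\mu=q$, then $\Delta F^Y\ge0$. \qed

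\subsection{Proof of Theorem~\ref{thm:price}(i)}

Let $C^\circ$ be the right-hand side of Eq.~\eqref{eq:price}. Since $F(\nu P)\le F(\nu)$, we have $C^\circ\ge1$. For the same reason, the inequality
\[
F(\nu)-F(\mu')+\T(\mu',\nu)/\tau\ge C^\circ\bigl[F(\nu P)-F(\mu')\bigr]
\]
also holds when the bracket is not positive.

Apply it to $(\mu_u,\nu_u)$ in any scheme and average over $u$. Since $\mu=q$, we have $\E F(\mu_U)=I(U:A)$, and the result is
\[
g+z+\ell+k/\tau\ge C^\circ(g+z).
\]
Hence $\sigma(R)\ge(C^\circ-1)R$. Theorem~\ref{thm:main}(i) gives $\beta W\ge\Sigma^Y\ge C^\circ I$.

For the converse, fix an admissible pair $(\mu',\nu)$. We may assume that $d\mu'/dq$ is bounded. Indeed, conditioning $\mu'$ on $\{d\mu'/dq\le M\}$ changes $F(\mu')$ and $\T(\mu',\nu)$ by amounts that vanish as $M\to\infty$.

For small $p>0$, let $U=1$ with probability $p$ and $U=0$ otherwise. Given $U=1$, let $(A,B)$ be an optimal coupling of $\mu'$ and $\nu$. Given $U=0$, let $A=B$ have law $(q-p\mu')/(1-p)$. Then $A$ has law $q$, and
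\[
g+z+\ell+k/\tau=p\bigl[F(\nu)-F(\mu')+\T(\mu',\nu)/\tau\bigr].
\]

Boundedness of the density gives $I(U:A)=pF(\mu')+O(p^2)$. Also, $I(U:Z)/p$ is at least the relative entropy of $\nu P$ with respect to the law of $Z$, and that law tends to $q$ as $p\to0$. Lower semicontinuity therefore gives
\[
\liminf_{p\to0}g/p\ge F(\nu P)-F(\mu').
\]
Theorem~\ref{thm:main}(ii) with $R=g$ shows that $C^*\le(g+z+\ell+k/\tau)/g$. Letting $p\to0$ proves $C^*\le C^\circ$. \qed

\subsection{Proof of Theorem~\ref{thm:price}(ii) and (iii)}

For $\kappa\ne0$, put $\alpha=(\rho^2C-1)/(C-1)>0$. Then $1-\alpha=C(1-\rho^2)/(C-1)$ has the sign of $\kappa$. Equation~\eqref{eq:quad} becomes $(1-\alpha)/\tau=\kappa\alpha(C-1)/2$. It follows that
\begin{equation}
\frac\kappa2(1-\alpha^2)+\frac{(1-\alpha)^2}{\tau}
=\frac\kappa2(1-\alpha)(1+\alpha C)
=C\,\frac\kappa2(\rho^2-\alpha^2)>0 .
\label{eq:alpha}
\end{equation}

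\emph{Part (ii).} The lower bound is Theorem~\ref{thm:speed}. For the upper bound, use the $\alpha$ that belongs to $\kappa_1$. Take a bounded function $\phi$ with mean $0$ and norm $1$ in $L^2(q)$. For small $\delta>0$, put $\nu=(1+\delta\phi)q$ and $\mu'=(1+\alpha\delta\phi)q$. Since $P$ is self-adjoint, up to $O(\delta^3)$ we have
\[
F(\nu)=\frac{\delta^2}{2},\qquad
F(\mu')=\frac{\alpha^2\delta^2}{2},\qquad
F(\nu P)=\frac{\delta^2\|P\phi\|^2}{2}.
\]

Let $\mathcal L$ be the generator of the free dynamics, and solve $-\mathcal L\xi=\phi$. The spectral gap gives $\int|\nabla\xi|^2dq\le1/\kappa_1$. The linear interpolation from $\mu'$ to $\nu$ satisfies the continuity equation with current $(1-\alpha)\delta\,q\nabla\xi$. The Benamou--Brenier formula thus gives
\[
\T(\mu',\nu)\le(1-\alpha)^2\delta^2/\kappa_1+O(\delta^3).
\]
By the spectral theorem and the density of bounded functions, $\|P\phi\|$ can be taken arbitrarily close to $e^{-\kappa_1t}$. Inserting these estimates in Eq.~\eqref{eq:price} and using Eq.~\eqref{eq:alpha} gives $C^*\le C_{\kappa_1}$.

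\emph{Part (iii).} The lower bound is again Theorem~\ref{thm:speed}. For $\kappa>0$, the harmonic trap has $C^*=C_\kappa$ by part (ii). For $\kappa=0$, use harmonic traps whose stiffness tends to zero.

For $\kappa<0$, take $d=1$ and
\[
\beta E_L(y)=\kappa y^2/2+\chi(|y|-L),\qquad L>0.
\]
Here $\chi$ is smooth and convex, vanishes on $(-\infty,0]$, and has $\chi''=1-\kappa$ on $[1,\infty)$. This potential is confining and satisfies the curvature bound. Let $\nu$ and $\mu'$ be normal laws with variance $1$ and means $m$ and $\alpha m$. Then $\T(\mu',\nu)=(1-\alpha)^2m^2$, and $F(\nu)-F(\mu')\to\kappa(1-\alpha^2)m^2/2$ as $L\to\infty$.

Until it leaves $[-L,L]$, the free process started from $\nu$ agrees with the linear process of drift $-\kappa y$. The drifts grow at most linearly, uniformly in $L$, so the fourth moments are uniformly bounded. The mean and variance of $\nu P$ therefore converge to those of the linear process. The limiting mean is $\rho m$, and the limiting variance does not depend on $m$.

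Now use $\beta E_L(y)\ge\kappa y^2/2$, and bound the differential entropy of $\nu P$ by that of a normal law with the same variance. This gives
\[
\liminf_{L\to\infty}\bigl[F(\nu P)-F(\mu')\bigr]\ge\frac\kappa2(\rho^2-\alpha^2)m^2-O(1),
\]
where the last term does not depend on $m$. Let $L\to\infty$ and then $m\to\infty$ in Eq.~\eqref{eq:price}. By Eq.~\eqref{eq:alpha}, $C^*$ comes arbitrarily close to $C_\kappa$. \qed

\section{Optimality of Gaussian schemes for harmonic traps}\label{app:gauss}

Take any scheme with $g>0$. We construct a scheme of the form \eqref{eq:gauss} whose $g$ is no smaller and whose $k$, $\ell$ and $z$ are no larger. This proves Proposition~\ref{prop:gauss}.

Subtracting the mean of $B$ preserves $g$ and does not increase $k$, $\ell$ or $z$. Next, replace the coupling given $U=u$ by the monotone coupling of $\mu_u$ and $\nu_u$. This affects only $k$, which cannot increase. Both conditional laws have densities, so $B$ is now a nondecreasing function of $A$ for each $u$.

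Put $r^2=\E B^2$, and let $h$ denote differential entropy. The chain rule gives
\begin{equation}
\begin{aligned}
g&=h(Z)-h(A)+h(A|U,Z)-h(sN),\\
\ell&=s^2(r^2-1)/2+h(sN)-h(B|U,Z),\\
z&=(\rho^2r^2+s^2)/2+\tfrac12\ln2\pi-h(Z).
\end{aligned}
\label{eq:hforms}
\end{equation}
Define $a=e^{h(A|U,Z)}/\sqrt{2\pi e}$ and $b=e^{h(B|U,Z)}/\sqrt{2\pi e}$.

Let $\Lambda$ be the covariance matrix of $(A,B)$. It is invertible, since otherwise $B$ would be a multiple of $A$ and data processing would give $g\le0$. The residual of the linear regression of $(A,B)$ on $Z$ has covariance $K$, where
\[
K^{-1}=\Lambda^{-1}+(\rho^2/s^2)\,\mathrm{diag}(0,1).
\]

Given $(U,Z)$, the variables $A$ and $B$ still have densities and are monotonically coupled. Let $Q_A$ and $Q_B$ be their conditional quantile functions. For $\theta_1,\theta_2\ge0$, the conditional quantile function of $\theta_1A+\theta_2B$ is $\theta_1Q_A+\theta_2Q_B$.

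For a quantile function $Q$, the integral $\int_0^1\ln Q'$ equals the differential entropy if the law has a density. It is always at most $\frac12\ln(2\pi e\,\mathrm{Var})$. Superadditivity of the geometric mean and Jensen's inequality therefore give
\[
(\theta_1a+\theta_2b)^2\le\E\,\mathrm{Var}(\theta_1A+\theta_2B\,|\,U,Z)\le\theta^{\mathsf T}K\theta .
\]
The square root of the last expression is the support function of the ellipse $\{v:v^{\mathsf T}K^{-1}v\le1\}$. By separation, the ellipse contains a point $v$ with $v_1\ge a$ and $v_2\ge b$.

For this point, $0<v^{\mathsf T}\Lambda^{-1}v\le1-\rho^2v_2^2/s^2$. Put $y=v/\sqrt{1-\rho^2v_2^2/s^2}$. Then $y^{\mathsf T}\Lambda^{-1}y\le1$, so $\Lambda-yy^{\mathsf T}$ is positive semidefinite.

Its diagonal entries allow us to write $y=(\cos\varphi,\,r\cos\psi)$ with $\varphi,\psi\in[0,\pi/2)$. Its determinant gives $\E[AB]\le r\cos(\varphi-\psi)$. Thus the scheme \eqref{eq:gauss} with these parameters has no larger $k$.

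In that scheme, the standard deviations of $A$ and $B$ given $(U,Z)$ are the components of $y\,s/\sqrt{s^2+\rho^2y_2^2}=v$. Hence $h(A|U,Z)$ and $h(B|U,Z)$ have not decreased. Neither has $h(Z)$, since $Z$ is now normal with the same variance. Equation~\eqref{eq:hforms} completes the proof. \qed

\end{document}
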